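# Learning to Imitate Without Queries Via Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies imitation of a deterministic expert who can recover from any single wrong action at a cost of at most $\mu$. Interactive algorithms such as DAgger exploit this property by asking the expert to label the states that the learner visits. We ask whether these queries are needed when the dynamics are known, and answer in three parts. First, for every finite product class of policies $\Pi$, $N$ recorded demonstrations suffice for a loss of $\mu\log|\Pi|/(N+1)$, which is DAgger's guarantee. The reason is that a policy drawn from the posterior errs as often, on average, on its own trajectories as on the expert's. Second, for tabular models with $S$ states and horizon $H$, we determine the minimax rate up to logarithmic factors. It is $(S+\sqrt{\mu S})H/N$ once $N\ge\mu S$, compared with $\mu SH/N$ for interactive learners who do not know the dynamics. Third, if one-way functions exist, no polynomial-time offline learner attains DAgger's guarantee in general, even for autoregressive generation with $\mu=1$.

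## 1. Introduction.

We consider an agent who wants to perform a sequential task as well as an expert does. She never observes rewards. She learns from demonstrations, each of which records the expert's states and actions over an episode of $H$ stages. Her main difficulty is distribution shift. After one mistake she may reach states that the expert does not visit, where the demonstrations offer no guidance and further mistakes follow.

In many tasks a single mistake is *recoverable*: an expert who took over immediately afterwards would lose at most $\mu$, with $\mu$ much smaller than $H$. The DAgger algorithm of Ross, Gordon and Bagnell [11] exploits this by running the agent's policy and asking the expert to label the states it reaches. Rajaraman et al. [9] proved that such interaction has statistical value. With $S$ states and $N$ episodes, the optimal interactive loss is of order $\mu SH/N$, while every offline learner can be forced to lose order $SH^2/N$ despite recoverability.

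That lower bound hides the dynamics from the offline learner. An interactive learner therefore has two advantages at once. She sees where her own actions lead, and she is told what the expert would do there. In text generation, board games and simulated control, the first advantage is free. To our knowledge, it has remained open whether the second is needed. Existing offline bounds for known dynamics either make no use of $\mu$ or involve an additional coverage coefficient.

We approach the question through an idea of Russo and Van Roy [12]. They observed that, given the history, the action chosen by posterior sampling has the same distribution as the optimal action. Any function computed from the history can then be evaluated at either one. For imitation with known dynamics, this lets us exchange the policy that generates the states with the policy that labels them, which removes the distribution shift.

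We make three contributions. The first is an offline learner that attains DAgger's guarantee for every finite product class of policies. It needs no coverage condition and no knowledge of $\mu$ or of the initial distribution.

The second is the minimax dependence on $\mu$ in tabular models. The table lists rates for $N\ge SH$, without logarithmic factors.

| Information available | Loss |
|---|---|
| Demonstrations only [7, 9] | $\Theta(SH^2/N)$ |
| Expert queries, unknown dynamics [9] | $\Theta(\mu SH/N)$ |
| Demonstrations and dynamics, earlier bound [7] | $O(SH^{3/2}/N)$ |
| Demonstrations and dynamics, this paper | $\Theta\big((S+\sqrt{\mu S})H/N\big)$ |

The third contribution shows that queries remain valuable for computation. Assuming one-way functions, there are problems on which an efficient interactive learner loses $O(H/N)$ and every efficient offline learner loses $\Omega(H^{2-\epsilon}/N)$.

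Section 2 reviews earlier work, and Sections 3 and 4 describe the model and the algorithms. Section 5 proves the exchange identity, which Section 6 applies to general policy classes. Section 7 treats tabular models, and Section 8 treats computation. The appendices prove three technical lemmas.

## 2. Related Literature.

### 2.1. Measures of Performance.

We measure the expected positive part of the gap between the expert's value and the learner's, and call it the *shortfall*. Under this measure, beating the expert on one data set does not excuse falling behind on another. A lower bound on the expected signed gap, or one that holds with constant probability, is also a lower bound on the shortfall. The upper bounds quoted in the table control a nonnegative disagreement or distance, so they apply to the shortfall too.

### 2.2. Related Results.

The closest work is that of Rajaraman and coauthors. For known dynamics, their Mimic-MD algorithm loses $O(\min\{H\sqrt{S/N},\,SH^{3/2}/N\})$ [7], and a loss of order $H^{3/2}/N$ is unavoidable with constant probability [8]. Neither result assumes recoverability. Their treatment of recoverability [9] concerns unknown dynamics. From [8] we take the step of fitting a policy to estimated expert values, and one of our lower bounds modifies their four-state example.

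Foster, Block and Misra [4] show that behavior cloning loses $O(H\log|\Pi|/N)$. They identify classes without parameter sharing, which are the product classes studied here, as a case where interaction helps. In the taxonomy of Swamy et al. [17], guarantees based on recoverability belong to the methods that query the expert. Brantley, Sun and Henaff [2] and Spencer et al. [15] replace queries with access to the environment, at the price of a coverage coefficient or a bounded density ratio.

Other benefits of interaction arise with noisy experts [16, 21] and with value-based function approximation [20]. Our results do not address those settings. The interactive analysis in [21] also uses the symmetry between two independent draws of a policy. Rohatgi et al. [10] prove computational lower bounds for misspecified imitation, whereas our hard instances are realizable.

Several of our tools are borrowed. Charging the errors of a posterior sample to information gain follows Haussler, Kearns and Schapire [5] and Russo and Van Roy [13]. Passing from all priors to the worst case follows Bubeck et al. [3]. Uehara and Sun [19] use posterior sampling in place of pessimism in offline reinforcement learning. The estimator in Section 7 has the doubly robust form of Jiang and Li [6].

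## 3. Problem Formulation.

There are finite sets of $S$ states and $A$ actions, and a horizon $H\ge2$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ starts from $s_1\sim\rho$ and follows known transition kernels $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. We write $P_hv(s,a)=\sum_{s'}P_h(s'\mid s,a)v(s')$. All value functions vanish at stage $H+1$, and logarithms are natural unless marked otherwise.

The expert follows a deterministic policy $\pi=(\pi_1,\dots,\pi_H)$ from a known class $\Pi=\Pi_1\times\dots\times\Pi_H$, where $\Pi_h$ is a set of maps from states to actions. The model is *tabular* if $\Pi_h$ contains all such maps. The rewards $r_h(s,a)\in[0,1]$ are unknown and unobserved. Let $V_h^{\pi,r}$ and $Q_h^{\pi,r}$ be the value functions of $\pi$, and let $J_r(\cdot)$ denote the expected total reward of a policy. The expert need not be optimal.

**Assumption 1 (Recoverability).** For a constant $\mu\in[1,H]$ and all $h,s,a$, we have $V_h^{\pi,r}(s)-Q_h^{\pi,r}(s,a)\le\mu$.

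An *offline learner* receives $N$ independent trajectories $\tau_1,\dots,\tau_N$ of $\pi$. It returns a policy $\bar\pi$, which may be randomized and history dependent. Its performance is
$$\mathrm{Shortfall}=\mathbb E\big[(J_r(\pi)-J_r(\bar\pi))_+\big].$$

For deterministic policies, let $\ell(\pi',\pi,x)$ be the expected number of stages at which $\pi'$ and $\pi$ disagree along a trajectory *generated by $\pi'$* from $s_1=x$. Telescoping $V^{\pi,r}$ along that trajectory gives
$$V_1^{\pi,r}(x)-V_1^{\pi',r}(x)=\mathbb E_{\pi'}\Big[\sum_h \big(V_h^{\pi,r}(s_h)-Q_h^{\pi,r}(s_h,a_h)\big)\,\Big|\,s_1=x\Big]\le\mu\,\ell(\pi',\pi,x).\tag{1}$$

### 3.1. On Worst-Case and Bayesian Guarantees.

Our guarantees hold for every instance. Priors serve only to construct learners, and all priors below have finite support.

**Lemma 1.** *Let $\mathcal K$ be a compact convex subset of a Euclidean space, and let $\{f_\theta\}$ be a family of continuous convex functions on $\mathcal K$. Suppose that for every prior on $\theta$ some $k\in\mathcal K$ has $\mathbb Ef_\theta(k)\le c$. Then some $k\in\mathcal K$ has $f_\theta(k)\le c$ for all $\theta$.*

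*Proof.* For a finite family this is the minimax theorem [14]. The compact sets $\{f_\theta\le c\}$ therefore have the finite intersection property. ∎

## 4. Algorithms.

It is convenient to let episodes arrive one at a time. At episode $t$ the agent sees an initial state $X_t$, selects a policy $\hat\pi_t$, and then receives feedback.

### 4.1. Interactive Algorithms.

An interactive agent runs $\hat\pi_t$ and learns the expert's action at each state she visits. Suppose that at stage $h$ she follows a plurality vote among the members of $\Pi_h$ consistent with past labels. Each disagreement at that stage removes at least half of them, so
$$\sum_t\mathbb E\,\ell(\hat\pi_t,\pi,X_t)\le\log_2|\Pi|.\tag{2}$$
This is DAgger with a halving learner at each stage. By (1), the uniform mixture of $\hat\pi_1,\dots,\hat\pi_{N+1}$ has shortfall at most $\mu\log_2|\Pi|/(N+1)$.

### 4.2. Posterior Sampling.

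An offline agent sees only the expert's own trajectory $\tau_t$ from $X_t$. Her history is $\mathcal D_t=(\tau_1,\dots,\tau_{t-1},X_t)$. We allow any joint prior on $\pi$ and the initial states. Given these, the demonstrations are independent.

**Algorithm 1 (Posterior Sampling).**

1. **Sample Policy:** Observe $X_t$ and draw $\hat\pi_t\sim\mathbb P(\pi\in\cdot\mid\mathcal D_t)$.
2. **Act:** Follow $\hat\pi_t$ for the entire episode.
3. **Update:** Condition on the demonstration $\tau_t$ and proceed to episode $t+1$.

## 5. On-Policy and Off-Policy Errors.

By (1), the agent's loss is governed by her on-policy error $\ell(\hat\pi_t,\pi,X_t)$. Demonstrations reveal only the off-policy error $\ell(\pi,\hat\pi_t,X_t)$. For a given pair of policies these can differ by a factor of $H$. Under posterior sampling their means are equal.

**Proposition 1.** *For every prior and every $t$, Algorithm 1 satisfies*
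$$\mathbb E\,\ell(\hat\pi_t,\pi,X_t)=\mathbb E\,\ell(\pi,\hat\pi_t,X_t)=\sum_{h=1}^H\mathbb P\big(\hat\pi_{t,h}(s_h^t)\ne a_h^t\big),$$
*where $(s_h^t,a_h^t)$ is stage $h$ of the demonstration $\tau_t$.*

*Proof.* Given $\mathcal D_t$, the policies $\pi$ and $\hat\pi_t$ are independent and identically distributed. The function $\ell(\cdot,\cdot,X_t)$ is determined by $\mathcal D_t$, because the dynamics are known. Exchanging its two arguments gives the first equality. The second holds because, given $(\mathcal D_t,\pi,\hat\pi_t)$, the demonstration $\tau_t$ is a trajectory of $\pi$ from $X_t$. ∎

With unknown dynamics, the exchange would also replace the true kernels by sampled ones. The result would then no longer be an error measured on demonstrations, which is why the lower bound of [9] is not contradicted.

## 6. From Interactive to Offline Bounds.

### 6.1. Finite Policy Classes.

The mistake bound (2) can be attained without labels on the agent's own trajectories.

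**Proposition 2.** *For every $T$ there is a learner that observes only demonstrations and satisfies*
$$\sum_{t=1}^T\mathbb E\,\ell(\hat\pi_t,\pi,X_t)\le\log|\Pi|$$
*for every $\pi\in\Pi$ and every sequence of initial states. Consequently, there is an offline learner, not depending on $\rho$ or $\mu$, for which*
$$\mathrm{Shortfall}\le\frac{\mu\log|\Pi|}{N+1}$$
*on every instance satisfying Assumption 1.*

*Proof.* Fix a prior and a stage $h$, and run Algorithm 1. Let $\nu$ and $\nu'$ be the conditional laws of $\pi_h$ given $\mathcal D_t$ and given $(\mathcal D_t,\tau_t)$. The law $\nu'$ is supported on $E=\{g\in\Pi_h:g(s_h^t)=a_h^t\}$. Given $(\mathcal D_t,\tau_t)$, the sample $\hat\pi_{t,h}$ still has law $\nu$. It therefore disagrees with the demonstration with probability
$$1-\nu(E)\le-\log\nu(E)\le \mathrm{KL}(\nu'\,\|\,\nu).$$
The right side has mean equal to the mutual information $I(\pi_h;\tau_t\mid\mathcal D_t)$. By the chain rule, these terms sum over $t$ to at most $I(\pi_h;\tau_1,\dots,\tau_T)\le\log|\Pi_h|$. Summing over $h$ and applying Proposition 1 proves the first bound on average over the prior.

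A learner is a table assigning a distribution on $\Pi$ to each of finitely many histories. Its choices do not affect later histories, so its expected error is linear in this table. Lemma 1 now gives the first claim.

For the second, take $T=N+1$. The returned policy draws $t$ uniformly from $\{1,\dots,N+1\}$. It passes $\tau_1,\dots,\tau_{t-1}$ and the current initial state to the learner above, and follows the resulting $\hat\pi_t$. Given the data, its on-policy error is a nonnegative number whose mean is at most $\log|\Pi|/(N+1)$. Apply (1). ∎

**Example 1 (Tightness).** Let $H'=\lfloor H/2\rfloor$, $\mu\le H'$ and $N\ge dH'$. Take initial states $(h,i)$ with $h\le H'$ and $i\le d$, each of probability $1/(2N)$. The remaining mass goes to a state with no reward. From $(h,i)$, the state records the binary action taken at stage $h$. If it equals an unknown bit $\xi_{h,i}$, each of the last $H'$ stages pays $\mu/H'$.

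The expert plays these bits and otherwise plays zero, so $\log_2|\Pi|=dH'$ and Assumption 1 holds. Each initial state $(h,i)$ is absent from the data with probability at least $1/2$. For uniform bits, every learner thus has average shortfall at least $\mu\log_2|\Pi|/(8N)$.

### 6.2. Classes of Finite VC Dimension.

Generalization bounds from supervised learning convert in the same way.

**Proposition 3.** *Suppose $A=2$, $\rho$ is known, and each $\Pi_h$ has VC dimension at most $d$, where $d\ge1$. Then some offline learner has shortfall $O(\mu Hd\log(eN)/N)$ on every instance satisfying Assumption 1.*

*Proof.* Fix a prior on $\pi$, draw the initial states independently from $\rho$, and sample $\hat\pi$ from the posterior given all $N$ demonstrations. Then $\hat\pi_h$ agrees with $\pi_h$ on $N$ independent draws from the expert's stage-$h$ distribution. In a class of VC dimension $d$, the largest error of a member consistent with $N$ independent examples has mean $O(d\log(eN)/N)$ [1]. Proposition 1 with $t=N+1$ bounds the mean on-policy error by $H$ times this quantity. Lemma 1 and (1) finish the proof. ∎

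Here a pessimistic rule works too: choose the consistent policy whose largest on-policy disagreement with another consistent policy is smallest. We know of no comparable shortcut for the sequential bound of Proposition 2.

## 7. Bounds for Tabular Models.

Inequality (1) charges $\mu$ for every disagreement. In tabular models it is possible to do better, because a learner who knows the dynamics can arrange for her errors to offset one another. In this section $\rho$ is known, and
$$\Lambda=\log(8SAHN),\qquad \mathsf R=\min\Big\{H,\ \frac HN\Big(S+\sqrt{\min\{\mu S,N\}}\Big)\Big\}.$$

**Proposition 4.** *There are universal constants $c,C>0$ with the following properties.*

*(a) For any dynamics and any $\mu$, some offline learner satisfies $\mathbb E|J_r(\pi)-J_r(\bar\pi)|\le C\Lambda^4\,\mathsf R$ on every instance satisfying Assumption 1.*

*(b) If $S\ge4$ and $A\ge2$, there are dynamics for which every offline learner has shortfall at least $c\,\mathsf R$ on some such instance.*

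To prove (a), we estimate the expert's value as a linear function of the reward. We show that some policy nearly attains these estimates, and then use recoverability to bound their variance at the true reward.

By appending stages with zero reward and a fixed expert action, we may assume $H=2^m$. Fix a prior on $\theta=(\pi,r)$ that satisfies Assumption 1. Let $n=\lceil N/2\rceil$. The first $N-n$ demonstrations are used to choose a deterministic policy $\pi^0$ that agrees with them. All sums over $t$ in this section and in the appendices run over the last $n$ demonstrations.

### 7.1. Value Estimates.

A law $\mathbb Q$ on trajectories is *admissible* if $s_1\sim\rho$ and each later state is drawn from the known kernel given the entire past. Mixtures of admissible laws are admissible. We write $\mathbb Q[f]$ for the integral of $f(\tau)$, with any parameters of $f$ held fixed. Define
$$\Delta f=\sum_{h=1}^H\Big(\mathbb Q[f\mid s_1,a_1,\dots,s_h,a_h]-\mathbb Q[f\mid s_1,a_1,\dots,s_h]\Big).$$
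This is the part of $f-\mathbb Q[f]$ that is revealed by the actions.

Call $f$ *null* if $f=\sum_h\zeta_h(s_1,a_1,\dots,s_h)$, where each $\zeta_h$ averages to zero over the draw of $s_h$. We write $f\equiv f'$ when $f-f'$ is null.

**Lemma 2.** *Let $\mathbb Q$ be admissible.*

*(a) If $f$ is null, then $\mathbb Q[f]=0$ and $\Delta f=0$.*

*(b) If $\mathbb Q'$ is admissible and $\mathbb Q'\ll\mathbb Q$, then $\mathbb Q[f]+\mathbb Q'[\Delta f]=\mathbb Q'[f]$.*

*(c) $\mathbb Q[f]^2+\mathbb Q[(\Delta f)^2]\le\mathbb Q[f^2]$.*

*(d) If $|f|\le c$, then $|\Delta f|\le2cH$, and $\mathbb Q[e^{\lambda\Delta f}]\le\exp\big(3\lambda^2\mathbb Q[(\Delta f)^2]\big)$ for $|\lambda|\le1/(4c)$.*

Let $\mathbb Q_t$ be the law of a trajectory of a policy drawn from the posterior given $\tau_1,\dots,\tau_{t-1}$. Let $\Delta_t$ be the associated operator. Since the sample and the expert have the same conditional distribution, *$\mathbb Q_t$ is also the conditional law of $\tau_t$*. We can therefore apply martingale inequalities to the demonstrations as though the learner's model of the expert were exact.

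For a reward function $u$, let $R^u(\tau)=\sum_hu_h(s_h,a_h)$ and set
$$\tilde J(u)=\frac1n\sum_t\Big(\mathbb Q_t[R^u]+\Delta_tR^u(\tau_t)\Big).$$
The map $\tilde J$ is linear, and $\tilde J(1)=H$. The true expert almost surely has positive posterior probability, so Lemma 2(b) gives
$$\mathbb E\big[\mathbb Q_t[R^u]+\Delta_tR^u(\tau_t)\,\big|\,\theta,\tau_1,\dots,\tau_{t-1}\big]=J_u(\pi)\tag{3}$$
whenever $u$ is determined by the conditioning variables.

The prior may correlate the true reward with the demonstrations. The next lemma handles this dependence. Lemmas 2 and 3 are proved in Appendix A.

**Lemma 3.** *Let $y_h(s)\in[0,1]$ be any random reward function that does not depend on the action. Then*
$$\mathbb E\sum_t\big(\Delta_tR^y(\tau_t)\big)^2\le2\,\mathbb E\sum_t\mathbb Q_t\big[(\Delta_tR^y)^2\big]+145\,S^2H^2\Lambda^3.$$

### 7.2. Attaining the Estimates.

Let $\mathcal U$ contain the reward functions with values in $[0,1]$ for which each $u_h(s,\cdot)$ is constant except possibly at one action. For $u\in\mathcal U$, let $V_h^u$ and $J_u^*$ be the *optimal* value function and optimal value. Define
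$$G_h^u(s,a)=V_h^u(s)-u_h(s,a)-P_hV_{h+1}^u(s,a)\ge0,\qquad L_B^u(\tau)=\sum_{h\in B}G_h^u(s_h,a_h).$$
We omit $B$ when it contains all stages. Telescoping gives
$$R^u\equiv J_u^*-L^u.\tag{4}$$
Let
$$Z=\sup_{u\in\mathcal U}\sum_t\Big(\Delta_tR^u(\tau_t)-\tfrac12\mathbb Q_t[L^u]\Big).$$
By (4) and $L^u\ge0$,
$$\tilde J(u)\le J_u^*+Z/n\qquad\text{for all }u\in\mathcal U.\tag{5}$$

**Proposition 5.** *For every prior, $\mathbb EZ\le2H+4320\,m^2\Lambda^2SH$.*

A direct union bound would pay the range $H$ for each of order $SH$ parameters. We avoid this by working at several time scales. Over $b$ consecutive stages, rewards contribute at most $b$. Losses much larger than $b$ are then determined by the $S$ values at the end of those stages.

A *block* is a dyadic interval of stages $\{qb+1,\dots,(q+1)b\}$, where $b$ is a power of two. The following lemma is proved in Appendix B.

**Lemma 4.** *Each $u\in\mathcal U$ can be assigned codes $c_1(u),\dots,c_H(u)$, each taking at most $e^{4S\Lambda}$ values, with the following property. For every block $B$ of length $b$ and last stage $j$, there is a function $K_B^u(\tau)$, depending on $u$ only through $c_j(u)$, such that:*

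*(a) $K_B^u=0$ if $b=H$, and $|K_B^u-L_B^u|\le1/(2HN)$ if $b=1$;*

*(b) $L_B^u-K_B^u\equiv f$ for some $f$ with $|f|\le4\Lambda b$;*

*(c) for every admissible $\mathbb Q$, $\ \mathbb Q\big[(\Delta(L_B^u-K_B^u))^2\big]\le20\Lambda b\,\mathbb Q[L_B^u]+8b^2/N$.*

*Proof of Proposition 5.* For a block $B$ of length $b\ge2$ with halves $B'$ and $B''$, put
$$D_B^u=K_{B'}^u+K_{B''}^u-K_B^u.$$
As $u$ varies, this gives at most $e^{8S\Lambda}$ distinct functions. Since $L_B^u=L_{B'}^u+L_{B''}^u$, it is a signed sum of three differences of the kind bounded in Lemma 4. Up to a null function it is therefore bounded by $8\Lambda b$, and
$$\mathbb Q_t[(\Delta_tD_B^u)^2]\le90\Lambda b\,\mathbb Q_t[L_B^u]+36b^2/N.\tag{6}$$

Set $\lambda_B=1/(540m\Lambda b)$ and
$$Z_B=\max_{u}\sum_t\Big(-\Delta_tD_B^u(\tau_t)-3\lambda_B\,\mathbb Q_t[(\Delta_tD_B^u)^2]\Big).$$
Given the past, $\tau_t$ has law $\mathbb Q_t$. By Lemma 2(a) and (d), for each fixed $u$ the exponential of $\lambda_B$ times this sum has mean at most one. Hence $\mathbb Ee^{\lambda_BZ_B}\le e^{8S\Lambda}$, and Jensen's inequality gives $\mathbb EZ_B\le4320\,m\Lambda^2Sb$.

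The sum $\sum_BD_B^u$ telescopes, and by Lemma 4(a) it is within $1/(2N)$ of $L^u$. By (4) and Lemma 2,
$$\Delta_tR^u=-\Delta_tL^u\le H/N-\sum_B\Delta_tD_B^u.$$
By (6),
$$3\lambda_B\mathbb Q_t[(\Delta_tD_B^u)^2]\le\frac{\mathbb Q_t[L_B^u]}{2m}+\frac{b}{mN}.$$
Each stage lies in exactly $m$ blocks of length at least two, and the lengths of all such blocks sum to $mH$. Summing over $B$ and $t$ gives $Z\le2H+\sum_BZ_B$. Take expectations. ∎

### 7.3. The Upper Bound.

*Proof of Proposition 4(a).*

**Step 1: Choose a policy.** Let $\mathcal U_0\subseteq\mathcal U$ contain the rewards for which $u_h(s,a)$ is constant over $a\ne\pi_h^0(s)$. This set is compact, convex and closed under $u\mapsto1-u$. Occupancy measures form a polytope, each of its points belongs to a randomized policy, and value is bilinear in the occupancy measure and the reward.

The minimax theorem and (5) thus give a policy $\bar\pi$, determined by the data, with $\tilde J(u)-J_u(\bar\pi)\le Z/n$ on $\mathcal U_0$. Applying this also to $1-u$ yields
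$$|\tilde J(u)-J_u(\bar\pi)|\le Z/n\qquad\text{for all }u\in\mathcal U_0.\tag{7}$$

**Step 2: Remove the dependence of rewards on actions.** Define
$$y_h(s)=r_h(s,\pi_h(s)),\qquad w_h(s,a)=1-\mathbf 1\{a=\pi_h^0(s)=\pi_h(s)\}.$$
Both belong to $\mathcal U_0$. They satisfy $J_y(\pi)=J_r(\pi)$ and $|r-y|\le w$.

A stage-state pair of probability $p$ under the expert contributes to $J_w(\pi)$ only if it is absent from the first $N-n$ demonstrations. Its mean contribution is at most $p(1-p)^{N-n}\le1/(N-n+1)\le1/n$. By (7) and (3), $\mathbb EJ_w(\bar\pi)\le(SH+\mathbb EZ)/n$. Using (7) once more, for $y$,
$$\mathbb E|J_r(\pi)-J_r(\bar\pi)|\le\mathbb E|\tilde J(y)-J_y(\pi)|+\frac{SH+2\,\mathbb EZ}{n}.\tag{8}$$

**Step 3: Use recoverability.** Write $V_h=V_h^{\pi,r}=V_h^{\pi,y}$ and
$$\delta_h(s,a)=y_h(s)+P_hV_{h+1}(s,a)-V_h(s).$$
This vanishes at the expert's action. Assumption 1 gives $\delta_h\ge-\mu-1\ge-2\mu$. Consider the auxiliary reward
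$$u_h(s,a)=\frac{1-y_h(s)+4\mu\,\mathbf 1\{a=\pi_h(s)\}}{1+4\mu},$$
which belongs to $\mathcal U$. Direct calculation shows that
$$(1+4\mu)\big(V_h^{\pi,u}(s)-Q_h^{\pi,u}(s,a)\big)=\delta_h(s,a)+4\mu\,\mathbf 1\{a\ne\pi_h(s)\}\ge|\delta_h(s,a)|.$$
Thus $\pi$ is optimal for $u$ from every state, and $|\delta_h|\le5\mu G_h^u$. Since $J_u(\pi)=J_u^*$, (3) and (4) give $\mathbb E\,\Delta_tR^u(\tau_t)=\mathbb E\,\mathbb Q_t[L^u]$. The definition of $Z$ then implies
$$\mathbb E\sum_t\mathbb Q_t[L^u]\le2\,\mathbb EZ.\tag{9}$$

**Step 4: Bound the variance.** Let $F=\sum_h\delta_h(s_h,a_h)$, so that $F\equiv R^y-J_y(\pi)$. Put
$$\omega_t=\mathbb Q_t[F]^2+\mathbb Q_t[(\Delta_tF)^2].$$
By Lemma 2(a) and (c), applied to each of these two equivalent functions, $\omega_t\le\min\{H^2,\mathbb Q_t[F^2]\}$.

We have $F^2\le2\sum_h\delta_h\sum_{k\ge h}\delta_k$. Given the trajectory through $a_h$, the inner sum has the same $\mathbb Q_t$-mean as $\sum_{k\ge h}y_k(s_k)-V_h(s_h)$, which lies in $[-H,H]$. Hence
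$$\mathbb Q_t[F^2]\le2H\,\mathbb Q_t\Big[\sum_h|\delta_h|\Big]\le10\mu H\,\mathbb Q_t[L^u].$$
With (9), this gives $\mathbb E\sum_t\omega_t\le\min\{nH^2,\,20\mu H\,\mathbb EZ\}$.

Now $n(\tilde J(y)-J_y(\pi))=\sum_te_t$, where $e_t=\mathbb Q_t[F]+\Delta_tR^y(\tau_t)$. By (3), the $e_t$ are martingale differences given $\theta$. Lemma 3 yields
$$\mathbb E\Big(\sum_te_t\Big)^2=\sum_t\mathbb Ee_t^2\le4\min\{nH^2,\,20\mu H\,\mathbb EZ\}+290\,S^2H^2\Lambda^3.$$
Since $m\le2\Lambda$, Proposition 5 gives $\mathbb EZ=O(SH\Lambda^4)$. Substituting in (8), and noting that the gap never exceeds $H$, proves the claim on average over the prior.

**Step 5: Remove the prior.** A learner assigns an occupancy measure to each of finitely many data sets. For each $\theta$, its expected absolute gap is continuous and convex in this assignment. Lemma 1 completes the proof. ∎

### 7.4. The Lower Bound.

*Proof of Proposition 4(b).* Let $p=1/(2N)$. An event of probability $p$ per episode is absent from the data with probability at least $1/2$. We give one construction for each term of $\mathsf R$.

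**Rare states.** Draw the state afresh at every stage, regardless of the action. Give probability $p$ to each of $k=\min\{S-1,N\}$ states, and put the remaining mass on one further state. Let the expert's actions be independent uniform bits, and let $r_h(s,a)=\mathbf 1\{a=\pi_h(s)\}$. Assumption 1 holds, since a deviation costs one. At an unseen stage-state pair, any learner errs with probability at least $1/2$. Its average shortfall is at least $Hk/(8N)$.

**Corridors.** Let $H'=\lfloor H/2\rfloor$ and $q=\lceil H'/\mu\rceil$. Reserve a waiting state and two absorbing states $o_0,o_1$. A *corridor* consists of one of the other states during $q$ consecutive stages. The first $H'$ stages have room for $(S-3)\lfloor H'/q\rfloor=\Omega(\mu S)$ disjoint corridors. Use $M$ of them, where $M$ is the smaller of this number and $N$.

Choose $\rho$ and the action-independent transitions from the waiting state so that each corridor is entered with probability $p$. Inside a corridor, action $a\in\{0,1\}$ leads to $o_a$ with probability $1/q$ and otherwise advances one stage. Additional actions behave like action $0$. Advancing past the end leads to $o_0$.

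The expert plays a uniform bit $\xi_j$ throughout corridor $j$, independently across corridors, and plays zero elsewhere. Let $r$ pay one at $o_1$ during the last $H'$ stages and zero otherwise. Changing one action changes the value by at most $H'/q\le\mu$. Both $r$ and $1-r$ therefore satisfy Assumption 1. Moreover,
$$J_r(\pi)=p\gamma H'\sum_j\xi_j,\qquad\gamma=1-(1-1/q)^q\ge\tfrac12.$$

Let $U$ be the number of unvisited corridors. Their bits remain independent and uniform given the data and the learner's output. A sum of $U$ random signs is symmetric, and its second and fourth moments show that its mean absolute value is at least $\sqrt{U/3}$. Also $\mathbb E\sqrt U\ge\mathbb EU/\sqrt M\ge\sqrt M/2$. Hence
$$\mathbb E|J_r(\pi)-J_r(\bar\pi)|=\Omega(H\sqrt M/N).$$
Replacing $r$ by $1-r$ reverses the sign of the gap without changing the data. For one of the two rewards, the average shortfall is at least half of this quantity.

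The larger of the two bounds is $\Omega(\mathsf R)$. ∎

The corridors explain the term $\sqrt{\mu S}$. A recoverable expert needs about $H/\mu$ stages to make a decision worth $H$, so the model has room for about $\mu S$ such decisions. Their unobserved effects add like independent signs.

## 8. Computational Advantages of Interaction.

The worst-case learners above come from a minimax theorem, and we have not given efficient implementations. For Proposition 2, none exists in general under a standard cryptographic assumption.

A polynomial-time function $f:\{0,1\}^k\to\{0,1\}^k$ is *one-way* if every probabilistic polynomial-time algorithm, given $f(x)$ for uniform $x$, finds a preimage with negligible probability. A problem is *autoregressive* if its state consists of a prompt and all previous actions. We call a learner *efficient* if both it and its returned policy run in probabilistic polynomial time.

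**Proposition 6.** *Suppose one-way functions exist, and fix $\epsilon>0$. There are autoregressive problems indexed by $k$, with $H$ polynomial in $k$, binary actions, $\mu=1$, and classes $\Pi_h$ of at most two efficiently computable maps, for which the following hold. Here $N$ is any fixed polynomial in $k$ with $N\ge H$.*

*(a) An efficient interactive learner has shortfall at most $H/(N+1)$, and so does an unrestricted offline learner.*

*(b) For all large $k$, every efficient offline learner has shortfall at least $H^{2-\epsilon}/(40N)$ on some instance.*

*Proof.* Choose an integer $c\ge1/\epsilon$, and let $M=k^c$ and $H=2kM$. Divide the first $H/2$ stages into $M$ windows of length $k$. Each prompt $j\in\{1,\dots,M\}$ has probability $1/(2N)$, and prompt $0$ has the remaining mass.

The policy class is described by public strings $y_1,\dots,y_M$. Call an episode *locked* if its prompt is some $j\ge1$ and its actions in window $j$ do not form a preimage of $y_j$ under $f$. Policies are indexed by $x_1,\dots,x_M\in\{0,1\}^k$ and $z\in\{0,1\}^{H/2}$. On prompt $j\ge1$ the policy plays $x_j$ in window $j$. In the second half of a locked episode it plays $z$. Everywhere else it plays zero. Each stage thus depends on one unknown bit.

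The reward is zero in the first half and $\mathbf 1\{a=\pi_h(s)\}$ in the second. The expert is optimal from every state, and a deviation costs at most one. Since $|\Pi|\le2^H$, part (a) follows from Section 4.1 and Proposition 2.

For (b), draw $x_1,\dots,x_M$ and $z$ uniformly, and set $y_j=f(x_j)$. No demonstration is locked, so the learner's input is independent of $z$. It therefore loses $H/4$ on average in a locked episode.

Let $\eta$ be the probability, for uniform $j$, that prompt $j$ is absent from the data and the learner's episode on that prompt is not locked. We can invert $f$ with probability $\eta$ as follows. Place the challenge at a uniform position $j$, generate the other pairs $(x_i,y_i)$, and draw $N$ prompts. Abort if $j$ occurs among them. Otherwise generate the demonstrations, which do not require $x_j$. Run the learner on prompt $j$ and return its actions in window $j$.

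It follows that $\eta=o(1)$. Each prompt $j\ge1$ is absent with probability at least $1/2$, so the average shortfall is at least
$$\frac M{2N}\Big(\frac12-o(1)\Big)\frac H4=(1-o(1))\frac{H^2}{32kN}.$$
Since $k\le H^\epsilon$, this proves (b). ∎

## 9. Conclusion.

When the dynamics are known, the guarantee that DAgger draws from recoverability can be obtained from demonstrations alone. Posterior sampling makes this possible by equating on-policy and off-policy errors. In tabular models, using the posterior to estimate the expert's value leads to a smaller loss, with a dependence on $\mu$ that is optimal up to logarithmic factors. Queries nevertheless let an efficient learner avoid a search problem that can be intractable.

Our results assume a deterministic expert in a known class. We have not determined whether the factor $\Lambda^4$ can be removed, or whether the tabular rate can be attained in polynomial time. The instances of Section 8 have exponentially many states and do not rule this out.

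## Appendix A. Martingale Inequalities.

### A.1. Proof of Lemma 2.

Let $m_h^-$ and $m_h^+$ be the conditional means of $f$ given the trajectory through $s_h$ and through $a_h$. Put $m_0^+=\mathbb Q[f]$. Then $m_0^+,m_1^-,m_1^+,\dots,m_H^+=f$ is a martingale, and $\Delta f$ is the sum of the increments $\xi_h=m_h^+-m_h^-$. Orthogonality of increments gives (c).

If $f=\sum_h\zeta_h$ is null, then $m_0^+=0$ and $m_h^-=m_h^+=\zeta_1+\dots+\zeta_h$. This gives (a).

In general,
$$f-\mathbb Q[f]-\Delta f=\sum_h(m_h^--m_{h-1}^+).$$
After any prefix of positive $\mathbb Q$-probability, the term with index $h$ averages to zero over the draw of $s_h$. This gives (b).

For (d), we have $|\xi_h|\le2c$, which proves the first assertion. Let $v_h$ be the conditional mean of $\xi_h^2$ given the trajectory through $s_h$, and let $\mathcal V=\sum_hv_h$. Since $e^x\le1+x+x^2$ for $|x|\le1$, iterated conditioning gives
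$$\mathbb Q[\exp(2\lambda\Delta f-4\lambda^2\mathcal V)]\le1.$$

Given the trajectory through $s_h$, the mean of $\sum_{k\ge h}v_k$ is at most the conditional variance of $f$, and hence at most $c^2$. For each integer $q\ge1$,
$$\mathcal V^q\le q!\sum_{h_1\le\dots\le h_q}v_{h_1}\cdots v_{h_q}.$$
Removing the last index repeatedly by conditioning gives $\mathbb Q[\mathcal V^q]\le q!\,c^{2(q-1)}\mathbb Q[\mathcal V]$. This is the argument of Khasminskii's lemma. Because $4\lambda^2c^2\le1/4$, summing the exponential series gives
$$\mathbb Q[e^{4\lambda^2\mathcal V}]\le1+\tfrac{16}3\lambda^2\mathbb Q[\mathcal V].$$
By the Cauchy–Schwarz inequality, $\mathbb Q[e^{\lambda\Delta f}]\le\exp(\tfrac83\lambda^2\mathbb Q[\mathcal V])$. Finally, $\mathbb Q[\mathcal V]=\mathbb Q[(\Delta f)^2]$. ∎

### A.2. Proof of Lemma 3.

Let $x_t(\tau)\in\mathbb R^{SH}$ have coordinates $\Delta_t\mathbf 1\{s_h=s\}$, so that $\Delta_tR^y=\langle y,x_t\rangle$. Lemma 2(c) and (d), with $\lambda=\pm1/4$, and a union bound give
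$$\mathbb Q_t(\|x_t\|_\infty>12\Lambda)\le3SHe^{-3\Lambda}.$$
Since $|\Delta_tR^y|\le2H^2$, these events contribute at most $12NSH^5e^{-3\Lambda}\le H^2$ to the left side of the lemma.

Let $\beta=144\Lambda^2SH$ and
$$\Psi_t=\beta^{-1}x_tx_t^\top\,\mathbf 1\{\|x_t\|_\infty\le12\Lambda\},$$
so that $0\preceq\Psi_t\preceq I$. We use the following result of Tropp [18, Corollary 3.3 and Lemma 5.8]. If $M$ is a fixed symmetric matrix and $\Psi$ is a random matrix with $0\preceq\Psi\preceq I$, then
$$\mathbb E\operatorname{tr}e^{M+\Psi}\le\operatorname{tr}e^{M+(e-1)\mathbb E\Psi}.$$

Put $\Sigma=\sum_t(\Psi_t(\tau_t)-2\mathbb Q_t[\Psi_t])$. Applying this result conditionally at each $t$, together with monotonicity of the trace exponential, gives $\mathbb E\operatorname{tr}e^\Sigma\le SH$. Hence
$$\mathbb E[\lambda_{\max}(\Sigma)_+]\le\log(1+SH)\le\Lambda.$$
Since $\|y\|_2^2\le SH$, we obtain $\beta\,\mathbb E[y^\top\Sigma y]\le144S^2H^2\Lambda^3$, however $y$ depends on the data. Adding the truncation term proves the lemma. ∎

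## Appendix B. Proof of Lemma 4.

Let $\alpha=1/(4HN)$. For each state $s$, the code $c_h(u)$ records an exceptional action of $u_h(s,\cdot)$. It also records the two reward values and $V_{h+1}^u(s)$, each rounded down to a multiple of $\alpha$. There are at most $A(1+4HN)^2(1+4H^2N)\le e^{4\Lambda}$ possibilities per state. Below we drop the superscript $u$ and use $\Lambda\ge2$.

For $B=\{h\}$, the code determines a function $\tilde Q$ with $0\le u_h+P_hV_{h+1}-\tilde Q\le2\alpha$. Set
$$K_B=\max_a\tilde Q(s_h,a)-\tilde Q(s_h,a_h).$$
Then $|K_B-L_B|\le2\alpha$, which with Lemma 2(c) gives all three claims. It remains to treat $B=\{i,\dots,j\}$ with $b\ge2$.

**Step 1: Construct the approximation.** Let $W_{j+1}$ be the rounded version of $V_{j+1}$. Solve the control problem on $B$ with no running reward:
$$W_h(s)=\max_aP_hW_{h+1}(s,a),\qquad g_h=W_h(s_h)-P_hW_{h+1}(s_h,a_h)\ge0.$$
Let $\sigma$ be the first $h\in B$ with $g_i+\dots+g_h>3\Lambda b$, or $j+1$ if there is none. Define
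$$K_B=\sum_{h=\sigma}^jg_h.$$
This depends on $u$ only through $c_j(u)$. If $j=H$, then $W=0$ and $K_B=0$, which proves (a).

**Step 2: Compare the two problems.** Backward induction gives $0\le V_h-W_h\le j+1-h+\alpha$. Therefore
$$Y_h=V_h(s_h)-W_h(s_h)+\sum_{k=i}^{h-1}u_k(s_k,a_k)$$
lies in $[0,2b]$ for $i\le h\le j+1$. Writing $G_h$ for $G_h(s_h,a_h)$, the definitions give
$$Y_{h+1}-Y_h=g_h-G_h+\zeta_{h+1},\tag{10}$$
where
$$\zeta_{h+1}=(V_{h+1}-W_{h+1})(s_{h+1})-P_h(V_{h+1}-W_{h+1})(s_h,a_h).$$

The event $\{\sigma\le h\}$ is determined by the trajectory through $a_h$. Thus the sums of $\zeta_{h+1}$ over all of $B$ and over $h\ge\sigma$ are both null. Summing (10) over these two ranges yields
$$L_B-K_B\ \equiv\ \sum_{i\le h<\sigma}g_h-(Y_{j+1}-Y_i)\ \equiv\ \sum_{i\le h<\sigma}G_h-(Y_{j+1}-Y_\sigma).\tag{11}$$
The middle expression has absolute value at most $3\Lambda b+2b\le4\Lambda b$. This proves (b).

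**Step 3: Bound the second moment.** We use the last expression in (11). On $\{h<\sigma\}$, (10) shows that the conditional mean of $\sum_{h\le k<\sigma}G_k$, given the trajectory through $a_h$, is at most $3\Lambda b+2b\le4\Lambda b$. Since $G_h\ge0$, expanding the square gives
$$\mathbb Q\Big[\Big(\sum_{i\le h<\sigma}G_h\Big)^2\Big]\le8\Lambda b\,\mathbb Q[L_B].\tag{12}$$

The term $Y_{j+1}-Y_\sigma$ has absolute value at most $2b$ and vanishes unless $\sigma\le j$. To bound the probability of this event, let $Y'_h=3b-Y_h\in[b,3b]$. By (10), the conditional mean of $Y'_{h+1}$ given the trajectory through $a_h$ is
$$Y'_h+G_h-g_h\le Y'_h\exp\Big(\frac{G_h}b-\frac{g_h}{3b}\Big).$$
Iterating this inequality gives
$$\mathbb Q\Big[\exp\Big(\frac1{3b}\sum_{h\in B}g_h-\frac{L_B}b\Big)\Big]\le3.$$
If $\sigma\le j$, then either $L_B>b$ or the exponent exceeds $\Lambda-1$. Two applications of Markov's inequality give
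$$\mathbb Q(\sigma\le j)\le\frac{\mathbb Q[L_B]}b+3e^{1-\Lambda}\le\frac{\mathbb Q[L_B]}b+\frac1N.\tag{13}$$

Combining (11), (12) and (13) with Lemma 2(a) and (c),
$$\mathbb Q\big[(\Delta(L_B-K_B))^2\big]\le16\Lambda b\,\mathbb Q[L_B]+8b^2\Big(\frac{\mathbb Q[L_B]}b+\frac1N\Big)\le20\Lambda b\,\mathbb Q[L_B]+\frac{8b^2}N.$$
This proves (c). ∎
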